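# A Short Proof of a Performance Bound for the Greedy Algorithm in String Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Van Over, Li, Chong, and Pezeshki (2024) that their computable bound for the greedy scheme dominates the string versions of the greedy curvature bounds of Conforti and Cornuéjols (1984). The proof writes a relative gap as a product of two nonnegative factors, one controlled by the horizon and one by the curvature. It uses no auxiliary lemma and no separate argument about the sign of the curvature. For the constant $\gamma_G$, we obtain the theorem as stated. For $\gamma_G''$, the printed statement can fail when the first greedy symbol may be reused, and we prove it under the condition that its original proof tacitly uses. We also show that the third bound of Conforti and Cornuéjols is false.

## I. Introduction

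In string optimization, one chooses an ordered list of $K$ actions to maximize an objective $f$. An optimal string $O_K$ is usually too expensive to find, so it is common to build a string $G_K$ greedily and certify its quality afterward. Van Over, Li, Chong, and Pezeshki [1] do this with a computable upper bound $B_s$ on $f(O_K)$. Their main theorem [1, Theorem 3] is

$$
\frac{f(G_K)}{f(O_K)}\ \ge\ \frac{f(G_K)}{B_s}\ \ge\ \frac1K+\frac1\gamma\,\frac{K-1}{K}, \tag{1}
$$

where $\gamma$ is either of two curvature constants, $\gamma_G$ and $\gamma_G''$.

The right side of (1) equals $1-(1-1/K)(1-1/\gamma)$. Our proof accounts for the two factors separately:

1. The first greedy step covers at least a fraction $1/K$ of the distance from $0$ to $B_s$.
2. The other steps together cover at least a fraction $1/\gamma$ of the distance that remains.

**Main contributions:**

1. We turn these two observations into a direct proof of (1) in Theorem 1. The other two theorems of [1], namely $f(O_K)\le B_s$ and the outer inequality of (1), come with it.
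2. We show that the $\gamma_G''$ case needs a hypothesis missing from [1], and we supply it. It is vacuous when symbols cannot repeat.
3. We disprove the $\alpha_G'$ bound of [2]. In [1], its proof was refuted, but its validity was left open.

## II. Previous Work

Two kinds of earlier argument are relevant.

**Category 1: Contraction of a Gap**

Nemhauser, Wolsey, and Fisher [3] study monotone submodular set functions under a cardinality constraint. There, every greedy step multiplies the gap to the optimum by at most $1-1/K$, which yields the ratio $1-(1-1/K)^K$. We borrow the idea of multiplying successive gap ratios from this classical analysis.

**Category 2: Greedy Curvature Bounds**

Conforti and Cornuéjols [2, Theorem 3.1] obtained the ratio $1-\alpha_G(K-1)/K$ for monotone submodular functions on matroids, where $\alpha_G=1-1/\gamma_G$. It was extended to strings in [4]. The bound $B_s$ was introduced in [5] and generalized in [1]. The elementary estimates on $B_s$ that we use appear in [5] and [1], and we reprove them.

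The shortest earlier proof of (1) known to us is that of [5, Theorem 3], which treats $\gamma_G$ and adapts the technique of [2]. The proof in [1] takes the same route. Both first rearrange a sum to reach the intermediate bound

$$
\frac{f(G_K)}{B_s}\ge\frac1\gamma+\Bigl(1-\frac1\gamma\Bigr)\frac{f(g_1)}{B_s},
$$

where $g_1$ is the first greedy symbol [1, Lemma 1]. They then substitute $f(g_1)/B_s\ge 1/K$. The substitution requires $\gamma\ge1$, which is not among the hypotheses. In [4] it comes from submodularity. Without submodularity, it is established by a separate proof by contradiction [5, Remark 7].

These proofs are already elementary. Our simplification is to replace both the intermediate bound and the proof by contradiction with one identity.

**Organization:** Sections III and IV fix the problem and the constants. Section V contains the proof and the counterexamples. Section VI applies the proof to the case of equality, and Section VII concludes.

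## III. Preliminaries for String Optimization

We work in the setting of [1]. A *string* is a finite sequence of symbols from a ground set $\mathbb S$. We write $\varnothing$ for the empty string and $ST$ for concatenation. A string $P$ is a *prefix* of $S$, written $P\preccurlyeq S$, if $S=PU$ for some string $U$.

Let $\mathbb T$ be a set of strings containing $\varnothing$, let $f:\mathbb T\to\mathbb R$, and fix a horizon $K\ge2$. The symbols that may follow $S$ form the set $\mathbb S(S)=\{s\in\mathbb S: Ss\in\mathbb T\}$.

**Definition 1.** A string $O_K=o_1\cdots o_K$ is *optimal* if it maximizes $f$ among the strings of length $K$ in $\mathbb T$.

**Definition 2.** A string $G_K=g_1\cdots g_K$, with prefixes $G_i=g_1\cdots g_i$ and $G_0=\varnothing$, is *greedy* if each $g_i$ maximizes $f(G_{i-1}s)$ over $s\in\mathbb S(G_{i-1})$.

As in [1], these strings and the extrema below are taken to exist. Ties are broken arbitrarily.

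## IV. Notation

Write $\Delta(Ss)=f(Ss)-f(S)$ for an increment, so that $\Delta(G_i)=f(G_i)-f(G_{i-1})$. Let $E_i=\mathbb S(G_{i-1})\cap\mathbb S(\varnothing)$.

**Definition 3.** The computable bound is

$$
B_s=\sum_{i=1}^K c_i,\qquad c_i=\max_{s\in E_i}f(s).
$$

**Definition 4.** Let $\Delta^*(s)$ be the minimum of $\Delta(Ss)$ over strings $S$ of length $K-1$ with $Ss\in\mathbb T$. The curvature constants are

$$
\gamma_G=\max_{2\le i\le K}\ \max_{s\in E_i}\frac{f(s)}{\Delta(G_{i-1}s)},
\qquad
\gamma_G''=\max_{s\in\mathbb S(\varnothing)\setminus\{g_1\}}\frac{f(s)}{\Delta^*(s)}.
$$

**Remark 1.** These are the constants of [1], with the requirement that $f(s)$ be defined made explicit. Under the assumptions below, the numerators are nonnegative and the denominators are positive.

## V. A General Performance Bound

### A. Main Results

**Assumptions:** The first seven are those of [1].

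- $\mathbf A_1$: $o_i\in E_i$ for $1\le i\le K$.
- $\mathbf A_2$: $f(O_K)\le\sum_{i=1}^K f(o_i)$.
- $\mathbf A_3$: $f(\varnothing)=0$.
- $\mathbf A_4$: $f(P)\le f(S)$ whenever $P,S\in\mathbb T$ and $P\preccurlyeq S$.
- $\mathbf A_5$: $\Delta(G_is)>0$ for $1\le i<K$ and $s\in\mathbb S(G_i)$.
- $\mathbf A_6$: $\Delta(G_is)\ge\Delta^*(s)$ for $1\le i\le K$ and $s\in\mathbb S(G_i)$.
- $\mathbf A_7$: $\Delta^*(s)>0$ for $s\in\mathbb S$.

The maximum defining $\gamma_G''$ omits $g_1$, although a string may use $g_1$ again. For that constant only, we need one more condition.

- $\mathbf A_8$: If $2\le i\le K$ and $g_1\in E_i$, then $f(g_1)\le\gamma_G''\,\Delta(G_i)$.

**Remark 2.** The proof of [1, Theorem 3] uses $\mathbf A_8$ implicitly. It bounds $c_i$ by $\gamma_G''\Delta(G_i)$, and $c_i=f(g_1)$ whenever $g_1\in E_i$. The condition is vacuous if $g_1$ cannot be reused, as in every set problem. Section V-B shows that it cannot be dropped.

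**Theorem 1.** *The inequalities (1) hold for*

1. *$\gamma=\gamma_G$, under $\mathbf A_1,\dots,\mathbf A_5$;*
2. *$\gamma=\gamma_G''$, under $\mathbf A_1,\dots,\mathbf A_8$.*

*Proof.* Put $a=f(g_1)$, $F=f(G_K)$, and $B=B_s$. Using in turn $\mathbf A_3$ with $\mathbf A_4$, then $\mathbf A_5$, optimality, $\mathbf A_2$, and $\mathbf A_1$, we have

$$
0\le a<F\le f(O_K)\le\sum_{i=1}^K f(o_i)\le B. \tag{2}
$$

This gives the first inequality of (1).

For $i\ge2$ and $s\in E_i$, the greedy choice gives $\Delta(G_{i-1}s)\le\Delta(G_i)$, so $f(s)\le\gamma\Delta(G_i)$ by the definition of $\gamma$. (For $\gamma_G''$, use $\mathbf A_6$ if $s\ne g_1$ and $\mathbf A_8$ if $s=g_1$.) Thus $c_i\le\gamma\Delta(G_i)$. Also $c_i\le c_1=a$, since $E_i\subseteq E_1$. Summing over $i$ yields

$$
B\le Ka,\qquad B-a\le\gamma(F-a). \tag{3}
$$

Therefore

$$
1-\frac FB=\Bigl(1-\frac aB\Bigr)\Bigl(1-\frac{F-a}{B-a}\Bigr)\le\Bigl(1-\frac1K\Bigr)\Bigl(1-\frac1\gamma\Bigr), \tag{4}
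$$

because the two middle factors are nonnegative by (2) and are bounded separately by (3). This is the second inequality of (1). ∎

**Remark 3.** If the maximum defining $\gamma_G''$ is extended to include $g_1$, the exception $s=g_1$ disappears, and the same proof gives (1) under $\mathbf A_1,\dots,\mathbf A_7$ alone. The proof also uses no property of $\Delta^*$ beyond $\mathbf A_6$ and $\mathbf A_7$. It therefore applies equally to the choice $\Delta^*(s)=f(\mathbb S)-f(\mathbb S\setminus\{s\})$ made for set functions in [2].

**Remark 4.** One may instead optimize over lengths at most $K$, with an optimum $O_L$ satisfying $\mathbf A_1$ and $\mathbf A_2$ for its $L$ symbols. Set $c_i=0$ if $E_i$ is empty. Every $c_i$ is nonnegative, so $\sum_{i\le L}f(o_i)\le B_s$, and the proof is otherwise unchanged.

### B. Two Counterexamples

**The $\gamma_G''$ bound without $\mathbf A_8$.** Let $\mathbb S=\{p,q\}$ and $K=2$, and let $\mathbb T$ consist of all strings of length at most $2$. Define $f$ as follows.

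| $S$ | $\varnothing$ | $p$ | $q$ | $pp$ | $qq$ | $pq$ | $qp$ |
|---|---|---|---|---|---|---|---|
| $f(S)$ | 0 | 3 | 2 | 4 | 4 | 5 | 5 |

Take $G_2=O_2=pq$. Assumptions $\mathbf A_1$, $\mathbf A_2$, and $\mathbf A_3$ are immediate. All increments are positive, which gives $\mathbf A_4$, $\mathbf A_5$, and $\mathbf A_7$. Assumption $\mathbf A_6$ holds for $i=1$ by the definition of $\Delta^*$ and is vacuous for $i=2$.

Since $\Delta^*(q)=2=f(q)$, we have $\gamma_G''=1$, so the right side of (1) is $1$. However, $c_1=c_2=3$, so $f(G_2)/B_s=5/6$. Hence the $\gamma_G''$ case of [1, Theorem 3] is false as printed.

Now delete $pq$ from $\mathbb T$. Then $G_2=pp$ and $O_2=qp$, assumptions $\mathbf A_1,\dots,\mathbf A_7$ still hold, and $\gamma_G''$ is still $1$. Here $f(G_2)/f(O_2)=4/5$, so the $\gamma_G''$ case of [1, Theorem 1] also needs correction.

**The $\alpha_G'$ bound.** As quoted in [1], Remark 3.4 of [2] asserts the ratio $1-\alpha_G'(K-1)/K$ for monotone submodular functions on matroids, where

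$$
\alpha_G'=\max_{s\in\mathbb S\setminus G_{K-1},\ f(s)>0}\Bigl(1-\frac{\Delta(G_{K-1}s)}{f(s)}\Bigr).
$$

Let $w,x,y,z$ be sets of sizes $4,4,5,1$, pairwise disjoint except that $x$ and $y$ share two points. For $A\subseteq\mathbb S=\{w,x,y,z\}$, let $f(A)$ be the size of the union of the members of $A$. This is a coverage function, so it is monotone and submodular. Call $A$ feasible unless it contains both $w$ and $y$. The feasible sets form a partition matroid of rank $K=3$.

The greedy scheme selects $y,x,z$, without ties, and obtains $5+2+1=8$. Neither $w$ nor $z$ meets $x\cup y$, so $\alpha_G'=0$ and the asserted ratio is $1$. But $\{w,x,z\}$ is feasible and has value $9$. The bound is therefore false.

## VI. Application

The factorization (4) shows exactly when $B_s$ improves on the curvature bound.

**Corollary 1.** *In either case of Theorem 1, suppose that $\gamma>1$. The second inequality of (1) is an equality if and only if $c_i=f(g_1)=\gamma\Delta(G_i)$ for all $2\le i\le K$.*

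*Proof.* Both factors on the right of (4) are positive. Hence equality holds in (4) if and only if it holds in both parts of (3). Those are the sums of the inequalities $c_i\le f(g_1)$ and $c_i\le\gamma\Delta(G_i)$, respectively. ∎

Equality does occur. In the two-symbol example with $pq$ deleted, $\gamma_G=3$ and both sides equal $2/3$.

## VII. Conclusion and Future Work

The comparison between $B_s$ and the greedy curvature bounds follows from splitting the greedy run after its first step and multiplying the two gap ratios. This proves the $\gamma_G$ case of the main theorem of [1] as stated, and the $\gamma_G''$ case after a necessary correction. A natural next question is whether splitting the run at more points gives useful computable bounds when the curvature varies from step to step.
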